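\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\hat{\mathcal{E}}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\hO}{\hat{\Omega}}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\textbf{Sharp Limits on the Gain from Reweighting in\\ Joint Functional Gaussian Graphical Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint functional Gaussian graphical model of Moysidis and Li fits each of $K$ subpopulations separately and then applies one reweighting step derived from a hierarchical penalty. We determine how much this gains over separate estimation when the number of principal components is fixed. With $p$ nodes, $n$ subjects per subpopulation and common edges of strength $\kappa$, separate estimation needs $n\kappa^2\asymp\log p$, while the best method needs $K^{-1}\log p$ for $K\le\log p$. For weakly dependent models with $K\le \log p$ and $n\gtrsim p^2\log^2p$, we prove that $t$ reweighting steps recover the union of the graphs at the worst-case threshold $n\kappa^2\asymp K^{-\gamma_t}\log p$, where $\gamma_t=(2^{t+1}-2)/(3\cdot2^t-2)$. Thus one step gains $K^{1/2}$, two steps gain $K^{3/5}$, and no number of steps gains more than $K^{2/3}$. The lower bound holds for all tuning parameters at once, in a model with one edge and identical subpopulations. In that model the one-step gain remains $K^{1/2}$ down to $n\asymp p\log p$. For $p^\varepsilon\le n\le p^{1-\varepsilon}$ it is bounded by a constant, provided that $K$ and the size of the tuning grid of the initial fits are at most a small power of $p$.
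\end{abstract}

\section{Introduction}

In an EEG or fMRI study each subject contributes a vector of curves, and the subjects often fall into groups whose brain networks are expected to be alike. The reason to estimate these networks together is that an edge too weak to be seen in one group may become visible in several. Our aim is to measure how much of this benefit is delivered by the joint functional Gaussian graphical model (JFGGM) of \citet{ML21}.

Suppose that $n$ copies of a Gaussian vector of curves $(g_1,\ldots,g_p)$ are observed in each of $K$ subpopulations. The edge set $\cE^{(k)}$ of subpopulation $k$ consists of the pairs $\{j,l\}$ for which $g_j$ and $g_l$ are dependent given the other curves. We study the recovery of $\cE=\bigcup_k\cE^{(k)}$, which is necessary for recovering the $K$ graphs. We write $\kappa$ for the strength of the weakest edge, averaged over the subpopulations. Separate estimation needs $n\kappa^2\gtrsim\log p$, and we say that a method \emph{gains} a factor $G$ if it needs only $n\kappa^2\gtrsim G^{-1}\log p$.

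\citet{QGJ19} introduced the functional graphical lasso (fglasso) for a single population. \citet{GLMZ11} linked several scalar graphical models through a hierarchical penalty, which reduces to a square-root group penalty of the kind studied by \citet{HMXZ09} and \citet{ZZ10}. \citet{ML21} combined the two. They start from separate fglasso fits, take one step of the local linear approximation (LLA), and prove selection consistency under an assumption on the resulting random weights. The hypotheses of their Theorem 3 force $n\kappa^2\gtrsim\log p$, so it certifies no gain. The recent multiplicative model of \citet{BPBD26} also starts from separate fits, and its theory asks each sample to be large enough on its own.

In multi-task regression it is known that convex group penalties can gain a factor of order $K$ \citep{LPVT11,OWJ11}. \citet{KLW11} compared several such penalties with the minimax bound in the normal means model. \citet{ZZH21} obtained a gain of $K$ for precision matrices that are random perturbations of a common one. As for reweighting, \citet{ZL08} and \citet{FXZ14} showed that one or two LLA steps suffice when the initial estimate is accurate. \citet{GYZ13} analyzed multi-stage reweighting across tasks, assuming that the average signal exceeds the single-task noise level. These results on reweighting do not cover signals below that level, which is where a gain has to come from.

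In this paper we find the gain of the reweighted estimator, with upper and lower bounds that match up to constants, for a fixed number of principal components. Put
\begin{equation}\label{gamma}
\gamma_t=\frac{2^{t+1}-2}{3\cdot 2^t-2},\qquad\text{so that}\qquad
\gamma_0=0,\quad\gamma_1=\tfrac12,\quad\gamma_2=\tfrac35,\quad\gamma_3=\tfrac7{11},\quad\gamma_t\uparrow\tfrac23 .
\end{equation}
For weakly dependent models with $K\le\log p$ and $n\gtrsim p^2\log^2p$, we prove that $t$ steps gain $K^{\gamma_t}$, with no assumption on the weights. We then show that no tuning does better in a model with a single edge, where the best possible gain is $K$. For the one-step estimator in that model we also locate a transition near $n=p$. The gain is $\sqrt K$ as soon as $n\gtrsim p\log p$. It is bounded when $p^\varepsilon\le n\le p^{1-\varepsilon}$, if the initial tuning parameter is chosen from a grid whose size is at most a small power of $p$. The last statement requires control of the fglasso with $n\ll p$ and an arbitrarily small penalty. To our knowledge, neither the exponents \eqref{gamma} nor this transition have appeared before, even for scalar graphical models.

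Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

\section{Methodology}

\subsection{Functional Graphical Models}

As in \citet{ML21}, the curve $g_j$ has mean zero and lies in an $M$-dimensional space of square integrable functions. We assume that the curves are fully observed and that $n\ge 2M$. Fix an orthonormal basis of each space. The coordinates of subject $i$ in subpopulation $k$ form a vector $a_i^{(k)}\sim\mathcal N(0,\Sigma^{(k)})$ of length $N=pM$, and these vectors are independent. Let
\[
\Omega^{(k)}=(\Sigma^{(k)})^{-1},\qquad \hS^{(k)}=\frac1n\sum_{i=1}^na_i^{(k)}a_i^{(k)\top}.
\]
For $e=(j,l)$, the symbol $A_e=A_{jl}$ denotes an $M\times M$ block of a matrix $A$. When speaking of edges we identify $(j,l)$ with $(l,j)$. An off-diagonal pair $e$ belongs to $\cE^{(k)}$ exactly when $\Omega_e^{(k)}\neq0$ \citep{QGJ19}. The edge strength is
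\[
\kappa=\min_{e\in\cE}\frac1K\sum_{k=1}^K\|\Omega_e^{(k)}\|_F .
\]

Given symmetric \emph{levels} $u_{jl}\in[0,\infty]$, the weighted fglasso minimizes
\begin{equation}\label{obj}
\tr(\hS\Omega)-\log\det\Omega+\sum_{j\ne l}u_{jl}\|\Omega_{jl}\|_F
\end{equation}
over $\Omega\succ0$, with the convention $\infty\cdot0=0$. For positive levels a unique minimizer exists almost surely. Indeed, if $D$ is the block diagonal part of $\hS$ and $s>0$ is small, then \eqref{obj} dominates the unpenalized objective for $(1-s)\hS+sD\succ0$.

\subsection{Joint Estimation by Reweighting}

The penalty of the JFGGM is a multiple of $\sum_{j\neq l}(\sum_k\|\Omega_{jl}^{(k)}\|_F)^{1/2}$. Linearizing it gives the following iteration. At step $i=0,1,\ldots$, let $\hO^{(k)}_{[i]}$ minimize \eqref{obj} for $\hS^{(k)}$ with the levels $u^{[i]}$, where
\begin{equation}\label{lla}
u_e^{[0]}=\lambda_0,\qquad T_e^{[i]}=\sum_{k=1}^K\|\hO^{(k)}_{[i],e}\|_F,\qquad u_e^{[i+1]}=\lambda_{i+1}\big(T_e^{[i]}\big)^{-1/2}.
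\end{equation}
The estimate of $\cE$ after $t$ steps is $\hE_t=\{e:T_e^{[t]}>0\}$. Separate estimation is the case $t=0$, and the estimator of \citet{ML21} is the case $t=1$. We allow a different $\lambda_i>0$ at every step. A zero total produces an infinite level, so $\hE_{i+1}\subset\hE_i$.

The JFGGM is computed from estimated principal component scores. The sample eigenfunctions of each node form another orthonormal basis of its space, so using the scores conjugates $\hS^{(k)}$ by a block diagonal orthogonal matrix. This changes none of the norms in \eqref{lla}. Our results therefore apply exactly to the estimator based on scores.

\section{Asymptotics}

We fix $M\ge1$ and $b\ge1$. The positive constants $c$ and $C$ depend only on $M$ and $b$, and on $\varepsilon$ where it appears. In particular they do not depend on $K$ or $t$. Limits are taken as $p\to\infty$, and $n,K,t,\kappa$ may vary with $p$. The noise level of a single subpopulation is
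\[
r=\sqrt{C_0\log p/n},
\]
where $C_0=C_0(M,b)$ is specified in Lemma~\ref{lem:conc}. The upper bound uses the following weak dependence condition.

\begin{condition}\label{cond}
For all $j$ and $k$, we have $I\preceq\Sigma_{jj}^{(k)}\preceq bI$ and $\sum_{l\ne j}\|\Sigma_{jl}^{(k)}\|_{\op}\le1/(11b)$.
\end{condition}

The condition allows the $K$ graphs to differ, and it does not bound their degrees.

\begin{theorem}\label{thm:upper}
Suppose that Condition~\ref{cond} holds, $K\le\log p$ and $n\ge Cp^2\log^2p$. Let $t\geq0$, put $v=rK^{-\gamma_t/2}$, and take $\lambda_0=v$ and $\lambda_1=\cdots=\lambda_t=K^{1/2}v^{3/2}$. Suppose that $\kappa\ge3v$, that is,
\[
n\kappa^2\ge9C_0K^{-\gamma_t}\log p .
\]
\begin{enumerate}
\item We have $\hE_t=\cE$ with probability at least $1-1/p$.
\item If moreover $\|\Omega_e^{(k)}\|_F\ge3v$ for all $e\in\cE$ and all $k$, then all $K$ graphs are recovered with probability at least $1-1/p-2K|\cE|\exp(-K^{-\gamma_t}\log p)$.
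\end{enumerate}
\end{theorem}

Our lower bounds use an example in which the subpopulations are identical.

\begin{definition}[One-edge model]
Let $\Lambda$ be a diagonal $M\times M$ matrix with diagonal entries in $[1,b]$, and let $0<\rho\le1/(11b)$. In every subpopulation, $\Sigma_{jj}=\Lambda$ for all $j$, the first coordinates of nodes $1$ and $2$ have covariance $\rho$, and all other covariances vanish.
\end{definition}

This model satisfies Condition~\ref{cond}. Its only edge is $e_0=(1,2)$, and $\kappa=\rho/(\Lambda_{11}^2-\rho^2)$, so that $\kappa/2\le\rho\le b^2\kappa$.

\begin{theorem}\label{thm:lower}
Consider the one-edge model with $K\le\log p$ and $n\ge Cp^2\log^2p$.
\begin{enumerate}
\item If $n\kappa^2\le cK^{-\gamma_t}\log p$, then with probability tending to $1$, $\hE_t\ne\cE$ for all $\lambda_0,\ldots,\lambda_t>0$.
\item If $n\kappa^2\le cK^{-2/3}\log p$, then with probability tending to $1$, $\hE_t\neq\cE$ for all $t$ and all $\lambda_0,\lambda_1,\ldots>0$.
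\end{enumerate}
\end{theorem}

The quantifiers over the tuning parameters are inside the event. The theorem therefore covers cross-validation, information criteria and tuning by an oracle. Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case gain of $t$ steps is of exact order $K^{\gamma_t}$. Since $2/3-\gamma_t\asymp2^{-t}$, it takes $\log_2\log K+O(1)$ steps to reach the limit $K^{2/3}$ up to a constant.

Here is an informal account of the exponents. The true edge survives only if its level stays below about $\kappa$. Its total is about $K\kappa$, which forces $\lambda_i^2\lesssim K\kappa^3$. Among the non-edges one finds any prescribed pattern of noise over the $K$ subpopulations with sum of squares a small multiple of $r^2$. Against a level $w$, the worst pattern has height of order $w$ in about $r^2/w^2$ subpopulations, and its total is about $r^2/w$. The level of the worst non-edge thus evolves as $w_{i+1}^2\approx K\kappa^3w_i/r^2$, starting from $w_0\approx\kappa$. Requiring $w_t\gtrsim r$ gives \eqref{gamma}.

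For the one-step estimator we can treat much smaller samples.

\begin{theorem}\label{thm:one}
Consider the one-edge model. Each conclusion below holds with probability tending to $1$.
\begin{enumerate}
\item Let $K\le\log p$ and $n\ge Cp\log p$. If $n\kappa^2\le cK^{-1/2}\log p$, then $\hE_1\ne\cE$ for all $\lambda_0,\lambda_1>0$. If $n\kappa^2\ge CK^{-1/2}\log p$, then $\hE_1=\cE$ for suitable nonrandom $\lambda_0,\lambda_1$.
\item Fix $0<\varepsilon<1/2$. Let $p^\varepsilon\le n\le p^{1-\varepsilon}$ and $K\le p^c$, and let $\mathcal L\subset(0,\infty)$ be a nonrandom set with at most $p^c$ elements. If $n\kappa^2\le c\log p$, then $\hE_1\ne\cE$ for all $\lambda_0\in\mathcal L$ and all $\lambda_1>0$. This remains true if $u_e^{[1]}$ is any nonincreasing function of $T_e^{[0]}$. If $n\kappa^2\ge C\log p$, then $\hE_0=\hE_1=\cE$ for suitable nonrandom $\lambda_0,\lambda_1$.
\end{enumerate}
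\end{theorem}

Part 2 covers one LLA step for every increasing concave function of $\sum_k\|\Omega_e^{(k)}\|_F$, including the SCAD, capped and logarithmic penalties. If zero levels prevent a minimizer from existing, we count this as a failure.

For comparison we record that a gain of $K$ is available. This is the rate familiar from multi-task regression \citep{LPVT11}, and we claim no novelty for it.

\begin{proposition}\label{prop}
Suppose that $n\kappa^2\ge CK^{-1}\log p$. Under Condition~\ref{cond}, with $K\le\log p$ and $n\ge Cp^2\log^2p$, the set of off-diagonal $e$ with $\sum_k\|((\hS^{(k)})^{-1})_e\|_F>\sqrt Kr$ equals $\cE$ with probability at least $1-1/p$. In the one-edge model, for any $n$ and $K$, the off-diagonal pair maximizing $\|\sum_k\hS_e^{(k)}\|_F$ is $e_0$ with probability at least $1-1/p$. If instead $n\kappa^2\le cK^{-1}\log p$, no method consistently locates a single edge whose position is unknown.
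\end{proposition}

\section{Discussion}

Under weak dependence, with large samples and $K\le\log p$, the signal requirement of \citet{ML21} can be improved by a factor $\sqrt K$ and no further. When $n$ is polynomially smaller than $p$, the requirement $n\kappa^2\gtrsim\log p$ is already the right one for their estimator in the one-edge model. These limits do not come from heterogeneity or from correlation among the non-edges, since our example has neither. They come from false edges that look strong in a few subpopulations. In particular, the advice that one LLA step is enough does not carry over to signals that can only be detected jointly.

Several questions are left open. We have not determined the gain of two or more steps when $n\ll p^2\log^2p$, nor that of one step when $n$ is proportional to $p$. We do not know whether the grid in Theorem~\ref{thm:one} can be removed. Our constants depend on $M$ and on the eigenvalue ratio $b$. Finally, the lower bounds concern exact recovery by iterations that start from separate fits. They do not apply to other starting points, and they are compatible with the improvements in ROC curves reported by \citet{ML21}.

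\appendix
\section{Important inequalities}

We write $L=\log p$, $\|\cdot\|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $z_e^{(k)}=\|\hS_e^{(k)}\|$. The index $k$ is dropped when one subpopulation is considered. By convexity, $\hO\succ0$ minimizes \eqref{obj} if and only if
\begin{equation}\label{kkt}
\hO^{-1}=\hS+U,\qquad U_{jj}=0,\qquad\|U_e\|\le u_e,\qquad\langle U_e,\hO_e\rangle=u_e\|\hO_e\|
\end{equation}
for all $j$ and all off-diagonal $e$. The first lemma is a case of the screening rule of \citet{WFS11} and \citet{MH12}.

\begin{lemma}\label{lem:screen}
The $K$ minimizers of \eqref{obj} with levels $u$ have union graph $\{e_0\}$ if and only if $z_f^{(k)}\le u_f$ for all $k$ and all off-diagonal $f\ne e_0$, and $u_{e_0}<\max_kz_{e_0}^{(k)}$.
\end{lemma}
\begin{proof}
If $\hO_f=0$ for all $f\neq e_0$, the same holds for $\hO^{-1}$, and \eqref{kkt} gives $z_f\le u_f$. Conversely, if these inequalities hold, then the minimizer under the constraints $\hO_f=0$, $f\ne e_0$, satisfies \eqref{kkt} with $U_f=-\hS_f$. In the same way, $\hO$ is block diagonal if and only if $z_e\le u_e$ for all off-diagonal $e$.
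\end{proof}

Let $\Sigma$ satisfy Condition~\ref{cond}. Define a matrix $H$, indexed by all $p^2$ ordered pairs, by $H_{ee}=0$ and
\[
H_{ef}=\|\Sigma_{jj'}\|_{\op}\|\Sigma_{l'l}\|_{\op}\qquad\text{for }e=(j,l)\ne f=(j',l').
\]
Its row sums are at most $2/11+1/121<1/5$. Hence $(I-H)^{-1}=\sum_{m\geq0}H^m$ has nonnegative entries and row sums at most $5/4$. Put
\[
\nu_e=\|\hS_e-\Sigma_e\|,\qquad\xi=(I-H)^{-1}\nu\ge\nu,\qquad\zeta=320\,b^3pr^2 .
\]
The next lemma uses the expansion of $\hO^{-1}$ employed by \citet{RWRY11}, but it allows levels below the noise.

\begin{lemma}\label{lem:pert}
Let $\cE$ contain the edges of $\Omega=\Sigma^{-1}$. Suppose that $\max_e\nu_e\le r$, that $\zeta\le r$, and that $u_e\le v$ on $\cE$, where $0\le v\le r$. Then the minimizer of \eqref{obj} satisfies
\begin{align}
\|\hO_e-\Omega_e\|&\le\xi_e+5v/4+\zeta&&\text{for all }e,\label{p1}\\
\|\hO_e\|&\le(\xi_e+v/4+\zeta-u_e)_+&&\text{for off-diagonal }e\notin\cE.\label{p2}
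\end{align}
If $\Sigma$ is block diagonal, then also $b^2\|\hO_e\|\ge z_e-\zeta-u_e$ for off-diagonal $e$.
\end{lemma}
\begin{proof}
Let $\Omega+\Delta$ minimize \eqref{obj} subject to $\delta_e:=\|\Delta_e\|\le4r$ for all $e$. On this set $\|\Delta\|_{\op}\le4pr\le1/(4b)$. Since $\Omega\succeq I/(2b)$, we have $\Omega+\Delta\succeq I/(4b)$. Write
\begin{equation}\label{rem}
(\Omega+\Delta)^{-1}=\Sigma-\Sigma\Delta\Sigma+R,\qquad R=\Sigma\Delta(\Omega+\Delta)^{-1}\Delta\Sigma .
\end{equation}
Each block of $\Delta\Sigma$ has norm at most $8br$, so $\|R_e\|\le4b\,p\,(8br)^2=4\zeta/5$. The optimality condition is
\begin{equation}\label{stat}
(\Sigma\Delta\Sigma)_e+U_e+\mu_e\Delta_e=R_e-(\hS_e-\Sigma_e),
\end{equation}
with a subgradient $U$ as in \eqref{kkt} and multipliers $\mu_e\ge0$. Take the inner product with $\Delta_e$ and use $\langle\Delta_e,\Sigma_{jj}\Delta_e\Sigma_{ll}\rangle\ge\delta_e^2$. For off-diagonal $e\notin\cE$ we have $\langle U_e,\Delta_e\rangle=u_e\delta_e$, and so
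\begin{equation}\label{null}
\delta_e\le\big(\nu_e+4\zeta/5+(H\delta)_e-u_e\big)_+ .
\end{equation}
For the other pairs $\|U_e\|\le v$. Thus $\delta_e\le\nu_e+4\zeta/5+v+(H\delta)_e$ for all $e$, which gives
\[
\delta_e\le\xi_e+\zeta+5v/4\le7r/2 .
\]
The constraints are therefore inactive, so $\mu=0$, $\Omega+\Delta=\hO$, and \eqref{p1} holds. Inserting \eqref{p1} into \eqref{null} and using $\nu+H\xi=\xi$ gives \eqref{p2}. The last claim follows by taking norms in \eqref{stat}.
\end{proof}

\begin{lemma}\label{lem:conc}
Assume Condition~\ref{cond} and let $\tilde\xi=(I-H)^{-1}\min(\nu,1)$. There is $c_0=c_0(M,b)\in(0,1]$ such that
\begin{equation}\label{tail}
P(\nu_e>x)\le P(\tilde\xi_e>x)\le2\exp(-c_0nx^2)\qquad(0<x<1).
\end{equation}
Put $C_0=16/c_0$. If $K\le L$ and $r\le1$, then with probability at least $1-1/p$,
\begin{equation}\label{energy}
\xi^{(k)}=\tilde\xi^{(k)}\ \text{ for all }k,\qquad\sum_{k=1}^K\big(\xi_e^{(k)}\big)^2\le r^2/4\ \text{ for all }e .
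\end{equation}
\end{lemma}
\begin{proof}
Bernstein's inequality for the $M^2$ entries of a block gives $P(\nu_e>x)\le2M^2e^{-cnx^2}$ for $x\le1$. Hence $\E\exp\{c'n\min(\nu_e,1)^2\}\le2$ for some $c'\in(0,1]$. By Jensen's inequality, $\E\exp(c_0n\tilde\xi_e^2)\le2$ with $c_0=16c'/25$, which proves \eqref{tail}. By independence,
\[
P\Big(\sum_k(\tilde\xi_e^{(k)})^2>r^2/4\Big)\le2^Kp^{-4}\le p^{-3}.
\]
Take a union bound over $e$. On the resulting event $\min(\nu_e^{(k)},1)\le r/2<1$, so the truncation has no effect.
\end{proof}

Let $P_\rho$ be the law of one subpopulation's sample in the one-edge model. Let $P_0$ be the law for $\rho=0$, whose covariance matrix is $\Sigma^\circ=I_p\otimes\Lambda$.

\begin{lemma}\label{lem:null}
For every event $\mathcal B$, we have $P_\rho(\mathcal B)\le e^{n\rho^2}P_0(\mathcal B)^{1/2}$. Moreover, let $h_1,\ldots,h_K$ be numbers, each either zero or at least $3/\sqrt n$, with $n\sum_kh_k^2\le L/4$. Then in the one-edge model, with probability tending to $1$, some off-diagonal $f\neq e_0$ has $z_f^{(k)}>h_k$ for all $k$.
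\end{lemma}
\begin{proof}
The likelihood ratio has second moment $(1-\rho^2/\Lambda_{11}^2)^{-n}\le e^{2n\rho^2}$ under $P_0$. The first claim follows from the Cauchy--Schwarz inequality.

For $f\ne e_0$ we have $z_f\ge|x^\top y|/n$, where $x$ and $y$ are independent $\mathcal N(0,I_n)$ vectors. Condition on $x$ and use $P(\|x\|^2\ge n/2)\ge1/2$. For $s=\sqrt n\,h\ge3$ this gives
\[
P(z_f>h)\ge(2\pi)^{-1/2}\exp\{-(\sqrt2s+1)^2/2\}\ge e^{-2s^2}.
\]
A given $f$ therefore has the required property with probability at least $p^{-1/2}$. These events are independent for the $\lfloor p/2\rfloor-1$ pairs $(3,4),(5,6),\ldots$
\end{proof}

\section{Proving Theorem~\ref{thm:upper} and Proposition~\ref{prop}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event \eqref{energy}. We have $r/\sqrt K\le v\le r$. The bound on $n$ gives $\zeta\le r/(4\sqrt K)\le v/4$. Define
\[
w_0=v,\qquad w_{i+1}=(Kv^3w_i)^{1/2}/r .
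\]
Since $Kv^2\ge r^2$, every $w_i$ is at least $v$. Solving the recursion gives $w_t/r=K^x$ with
\[
x=(1-2^{-t})(1-3\gamma_t/2)-2^{-t}\gamma_t/2=0 ,
\]
so $w_t=r$.

We show by induction that $u_e^{[i]}\le v$ for $e\in\cE$ and $u_e^{[i]}\ge w_i$ for $e\notin\cE$. This holds for $i=0$. Assume it for $i$. For $e\in\cE$, inequality \eqref{p1} gives
\[
T_e^{[i]}\ge K\kappa-\sqrt K\,r/2-3Kv/2\ge Kv ,
\]
so $u_e^{[i+1]}\le v$. For $e\notin\cE$, inequality \eqref{p2} and the bound $(x-y)_+\le x^2/(4y)$ give
\begin{equation}\label{Tnull}
T_e^{[i]}\le\sum_k\big(\xi_e^{(k)}-w_i/2\big)_+\le r^2/w_i ,
\end{equation}
so $u_e^{[i+1]}\ge w_{i+1}$. This completes the induction. For $i=t$ the sum in \eqref{Tnull} vanishes, because $\xi_e^{(k)}\le r/2=w_t/2$. Hence $\hE_t=\cE$.

In part 2, inequality \eqref{p1} shows that $\hO_{[t],e}^{(k)}\neq0$ whenever $e\in\cE$ and $\xi_e^{(k)}\le v$. Apply \eqref{tail} with $x=v$ and take a union bound.
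\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Apply Lemma~\ref{lem:pert} with $u=0$ and $v=0$. On the event \eqref{energy},
\[
\sum_k\|((\hS^{(k)})^{-1})_e-\Omega_e^{(k)}\|\le\sqrt Kr/2+K\zeta\le\sqrt Kr .
\]
This proves the first claim when $\kappa>2r/\sqrt K$. The second claim is Lemma~\ref{lem:conc} for a single sample of size $nK$. For the third, each of the $\binom p2$ positions of the edge gives a law whose Kullback--Leibler divergence from $P_0^{\otimes K}$ is at most $nK\rho^2$, and Fano's inequality applies.
\end{proof}

\section{Proving Theorem~\ref{thm:lower}}\label{app:lower}

Let $W=\{L/(108n)\}^{1/2}$ and $\theta=W(4K)^{-\gamma_t/2}$. Since $K\le L$, we have $n\theta^2\ge cL^{1/3}\to\infty$. We first construct a pattern of noise that resists all $t$ steps and whose sum of squares is bounded independently of $t$.

\begin{lemma}\label{lem:pattern}
There are numbers $w_0,\ldots,w_t\ge\theta$ and integers $m_0,\ldots,m_t\in[1,K]$ such that
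\begin{equation}\label{pattern}
m_iw_iw_{i+1}^2\ge K\theta^3\qquad(0\le i<t),
\end{equation}
and such that $h_k=3\max\{w_i:m_i\ge k\}$, with $\max\varnothing=0$, satisfies $\sum_kh_k^2\le27W^2$.
\end{lemma}
\begin{proof}
Put $\eta=W^3/(4K\theta^3)=(4K)^{-1/(3\cdot2^t-2)}$. If $\eta>1/4$, take $w_i=W$ and $m_i=1$ for all $i$. Then \eqref{pattern} holds and $h=(3W,0,\ldots,0)$.

If $\eta\le1/4$, take
\[
w_{t-j}=2^j\eta^{2^j-1}W\quad(0\le j\le t),\qquad m_t=1,\qquad m_i=\Big\lceil\frac{K\theta^3}{w_iw_{i+1}^2}\Big\rceil\quad(i<t).
\]
For $j\geq1$ we have $w_{t-j}/w_{t-j+1}=2\eta^{2^{j-1}}\le1/2$. Also $w_0=2^t\theta$. Hence $w_i\ge\theta$ and $m_i\le K$ for all $i$. A direct calculation gives $K\theta^3w_{t-j}/w_{t-j+1}^2=2^{-j}W^2$. Therefore
\[
\frac19\sum_kh_k^2\le\sum_{i=0}^tm_iw_i^2\le\sum_{j\ge0}4^{-j}W^2+\sum_{j\ge1}2^{-j}W^2\le3W^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
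Choose $c$ so that the hypothesis of part 1 gives $\rho\le\theta/(3b)$. The following three events have probability tending to $1$, and none of them depends on the tuning parameters.

(a) For all $k$, we have $z_{e_0}^{(k)}+n^{-1/2}\le\theta/b$. By \eqref{tail}, this fails with probability at most $2Ke^{-cL^{1/3}}$ when $p$ is large.

(b) Some $f\ne e_0$ has $z_f^{(k)}>h_k$ for all $k$, where $h$ is given by Lemma~\ref{lem:pattern}. This follows from Lemma~\ref{lem:null}, because $27nW^2=L/4$.

(c) For all levels $u$, all $k$ and all off-diagonal $e$,
\begin{equation}\label{soft}
b^{-2}\big(z_e^{(k)}-u_e-n^{-1/2}\big)_+\le\|\hO_e^{(k)}\|\le\big(z_e^{(k)}-u_e+n^{-1/2}\big)_+ .
\end{equation}
To see this, note that on the event \eqref{energy} every block of $\hS^{(k)}-\Sigma^\circ$ has norm at most $r/2+\rho\le r$. Apply Lemma~\ref{lem:pert} with $\Sigma^\circ$ in place of $\Sigma$, the empty edge set and $v=0$. Then $H=0$, and the bound on $n$ gives $\zeta\le n^{-1/2}$.

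Suppose that (a)--(c) hold and that $\hE_t=\{e_0\}$ for some $\lambda_0,\ldots,\lambda_t$. Then $e_0\in\hE_i$ for all $i\le t$. For $i<t$, (a) and \eqref{soft} give $u_{e_0}^{[i]}\le\theta/b$ and $T_{e_0}^{[i]}\le K\theta/b$. Lemma~\ref{lem:screen} gives $u_{e_0}^{[t]}\le\theta/b$. Hence
\[
\lambda_0\le\theta,\qquad\lambda_{i+1}^2=\big(u_{e_0}^{[i+1]}\big)^2\,T_{e_0}^{[i]}\le K\theta^3/b^2\qquad(i<t).
\]
We claim that $u_f^{[i]}\le w_i$ for all $i\le t$. This holds for $i=0$. Assume it for some $i<t$. For $k\le m_i$ we have $z_f^{(k)}>3w_i$, so \eqref{soft} gives $T_f^{[i]}\ge m_iw_i/b^2$. By \eqref{pattern},
\[
\big(u_f^{[i+1]}\big)^2=\lambda_{i+1}^2/T_f^{[i]}\le K\theta^3/(m_iw_i)\le w_{i+1}^2 ,
\]
which proves the claim. Thus $u_f^{[t]}\le w_t<z_f^{(1)}$, contradicting Lemma~\ref{lem:screen}.

For part 2, take $\theta=W(4K)^{-1/3}$, and take $w_i=W$ and $m_i=1$ for all $i\ge0$. Then \eqref{pattern} holds for every $i$, and the events (a)--(c) do not depend on $t$. The same argument applies.
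\end{proof}

\section{Proving Theorem~\ref{thm:one}}

Throughout this appendix $p$ is large. Under $P_0$ we write $\hS=(\Sigma^\circ)^{1/2}S(\Sigma^\circ)^{1/2}$, where $S=X^\top X/n$ and $X$ is an $n\times N$ matrix of independent standard normal variables. We use two standard facts \citep{V12}. An $a$-Lipschitz function of $X$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2a^2)}$. The singular values of a standard Gaussian $m\times m'$ matrix, $m\le m'$, lie within $\sqrt m+x$ of $\sqrt{m'}$ with probability at least $1-2e^{-x^2/2}$.

We first dispose of strong edges. Suppose that $\rho\ge2r$ and $K\le p$. By \eqref{tail}, all $\nu_e^{(k)}$ are at most $r/2$ with probability at least $1-2/p$. Lemma~\ref{lem:screen} then shows that $\lambda_0=r$ gives $\hE_0=\cE$. At the next step the non-edges have infinite levels. For a small enough nonrandom $\lambda_1$ we have $u_{e_0}^{[1]}\le r$ with probability tending to $1$, and then $\hE_1=\cE$. This proves the positive statement of part 2, and that of part 1 when $\rho\ge2r$.

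\subsection{Samples larger than the dimension}

\begin{lemma}\label{lem:lip}
Consider the one-edge model with $K\le L$, $\rho\le2r$ and $n\ge CpL$. With probability tending to $1$, \eqref{soft} holds for all $k$, all off-diagonal $e$ and all constant levels $u\equiv\lambda>0$.
\end{lemma}
\begin{proof}
Since $n\rho^2\le4C_0L$, Lemma~\ref{lem:null} reduces the claim to showing that the failure probability for one subpopulation under $P_0$ is $O(p^{-q})$, where $q=8C_0+2$. All projections below are in the Frobenius norm, and so they are $1$-Lipschitz.

Fix $\lambda$. Let $\bar X$ be the projection of $X$ on the ball $\|\cdot\|_{\op}\le3\sqrt n$. It equals $X$ except with probability $2e^{-n/2}$. Let $(\Sigma^\circ)^{-1}+\Delta$ minimize \eqref{obj}, computed from $\bar X$, subject to $\|\Delta\|_{\op}\le1/(2b)$. On this set the objective is $4/9$-strongly convex. Hence $\Delta$ is a $9/4$-Lipschitz function of the sample covariance matrix, and a $Cn^{-1/2}$-Lipschitz function of $X$. It vanishes when the sample covariance matrix is $\Sigma^\circ$. Since $\|\bar X^\top\bar X/n-I\|\le\|S-I\|$, it follows that $\E\|\Delta\|\le Cp/\sqrt n$.

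The construction is equivariant under permutations and sign changes of the nodes. So $\E\Delta$ is block diagonal with equal blocks, and
\[
\|\E\Delta\|_{\op}\le\|\E\Delta\|/\sqrt p\le C\sqrt{p/n}.
\]
Apply Gaussian concentration to $x^\top\Delta x$ for $x$ in a $1/4$-net of the unit sphere with at most $9^N$ points. This gives $\|\Delta\|_{\op}\le s:=C\sqrt{p/n}$ except with probability $e^{-p}$. On these events the constraint is inactive, so $(\Sigma^\circ)^{-1}+\Delta$ is the fglasso estimate.

Let $\bar\Delta$ be the projection of $\Delta$ on the ball $\|\cdot\|_{\op}\le s$. On this ball the remainder $R$ of \eqref{rem}, with $\Sigma=\Sigma^\circ$, is $Cs$-Lipschitz. Thus $R(\bar\Delta)$ is a $Csn^{-1/2}$-Lipschitz function of $X$. Its off-diagonal blocks have mean zero, by the sign symmetry. Hence, except with probability $O(p^{-q-3})$,
\[
\max_{j\ne l}\|R(\Delta)_{jl}\|\le Cs\sqrt{L/n}\le1/(2\sqrt n),
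\]
where the last inequality uses the bound on $n$.

It remains to make this uniform in $\lambda$. By \eqref{tail}, the off-diagonal $z_e$ are all at most $r'=C\sqrt{L/n}$ except with probability $p^{-q}$. For $\lambda\ge r'$ the estimate is then block diagonal, and \eqref{soft} is trivial. Take a union bound over a grid in $(0,r']$ with spacing $p^{-2}n^{-1/2}$, which has at most $p^3$ points. The function $\sum_{j\neq l}\|\Delta_{jl}\|$ is $p$-Lipschitz, so by strong convexity $\Delta$ is $9p/4$-Lipschitz in $\lambda$. Between grid points the constraint therefore stays inactive, and $\|R_{jl}\|\le n^{-1/2}$ for $j\ne l$.

Finally, \eqref{kkt} and \eqref{rem} give $\Lambda\hO_e\Lambda+U_e=R_e-\hS_e$ for off-diagonal $e$. Taking the inner product with $\hO_e$ gives the upper bound in \eqref{soft}, and taking norms gives the lower bound.
\end{proof}

\begin{proof}[Proof of part 1]
The proof in Appendix~\ref{app:lower} uses \eqref{soft} only at the steps $i<t$. For $t=1$ it is needed only for constant levels, where Lemma~\ref{lem:lip} supplies it. This proves the negative statement.

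For the positive statement, put $v=rK^{-1/4}$. We may assume that $4b^2v\le\rho\le2r$. Take $\lambda_0=v$ and $\lambda_1=K^{1/2}v^{3/2}$. Note that $n^{-1/2}\le v/2$. By \eqref{energy} and \eqref{soft},
\[
T_{e_0}^{[0]}\ge b^{-2}\big(K\rho-\sqrt Kr/2-2Kv\big)\ge Kv,\qquad T_f^{[0]}\le\sum_k\big(z_f^{(k)}-v/2\big)_+\le r^2/v
\]
for $f\neq e_0$. Hence $u_{e_0}^{[1]}\le v<\max_kz_{e_0}^{(k)}$ and $u_f^{[1]}\ge r\ge z_f^{(k)}$ for all $k$. Lemma~\ref{lem:screen} gives $\hE_1=\cE$.
\end{proof}

\subsection{Samples smaller than the dimension}

Now let $p^\varepsilon\le n\le p^{1-\varepsilon}$, and put $\delta=\varepsilon/16$ and $\tau=(\delta L/n)^{1/2}$. We will show that, however small its penalty, the fglasso places much of its mass on the few pairs whose sample covariance is at least of order $\tau$. The main step is a bound for a random semidefinite program. Its proof splits a kernel matrix into a linear part and higher Hermite terms, a device used for random kernel matrices by \citet{CS13}. Let $Q$ be the orthogonal projector on the null space of $X$.

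\begin{lemma}\label{lem:sdp}
With probability at least $1-Cp^{-\varepsilon/2}$ the following holds. Every symmetric $N\times N$ matrix $Z$ with zero diagonal, entries in $[-1,1]$ and $QZQ\succeq0$ satisfies $\tr(QZQ)\le13N/\tau$.
\end{lemma}
\begin{proof}
Let $\ell_\tau(x,y)$ be the likelihood ratio of two standard normal vectors in $\mathbb R^n$ with cross-covariance $\tau I$ against two independent ones. Define
\[
\varphi=\frac{\ell_\tau-\ell_{-\tau}}{2\tau},\qquad\psi(x,y)=\varphi(x,y)-x^\top y .
\]
Expectations below are over independent standard normal $x$ and $y$. Mehler's formula states that the integral operator with kernel $\ell_\tau$ multiplies the Hermite polynomials of total degree $m$ by $\tau^m$. Consequently $\E_y[\varphi(x,y)y]=x$, and the operator $\Psi$ with kernel $\psi$ has norm $\tau^2$. Clearly $\E|\varphi|\le1/\tau$. A Gaussian integral gives
\[
\E\ell_{\pm\tau}^4=(1-\tau^2)^{-3n/2}(1-9\tau^2)^{-n/2}\le p^{8\delta}.
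\]
Since $\E(x^\top y)^4=3n(n+2)$, we obtain $(\E\varphi^4)^{1/4}\le p^{2\delta}/\tau$ and $(\E\psi^4)^{1/4}\le2p^{2\delta}/\tau$.

Let $x_1,\ldots,x_N$ be the columns of $X$. Let $A$ and $B$ have zero diagonals and scalar off-diagonal entries $A_{ii'}=\varphi(x_i,x_{i'})/N$ and $B_{ii'}=\psi(x_i,x_{i'})/N$. We claim that, with the stated probability,
\begin{equation}\label{four}
XX^\top\succeq\frac N4I,\qquad\sum_{i,i'}|A_{ii'}|\le\frac{2N}\tau,\qquad\|(A-I)X^\top\|^2\le\frac N{\tau^2},\qquad\tr B^4\le\frac1{\tau^2}.
\end{equation}

The first bound follows from the estimate for singular values. The sum in the second has mean at most $N/\tau$ and variance at most $4N\E\varphi^2$, so that bound fails with probability at most $4p^{4\delta}/N$.

For the third, row $i$ of $(A-I)X^\top$ is the transpose of
\[
\frac1N\sum_{i'\ne i}\{\varphi(x_i,x_{i'})x_{i'}-x_i\}-\frac{x_i}N .
\]
Given $x_i$, the summands are independent and centered. Hence
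\[
\E\|(A-I)X^\top\|^2\le\E[\varphi^2\|y\|^2]+n/N\le Cnp^{4\delta}/\tau^2,
\]
and the third bound fails with probability at most $Cp^{4\delta-\varepsilon}$.

For the fourth, expand $\tr B^4$ over closed walks. The walks with four distinct indices contribute at most $\tr\Psi^4\le\tau^4\E\psi^2$ to the expectation. There are at most $2N^3$ other nonzero terms, and by H\"older's inequality each contributes at most $N^{-4}\E\psi^4$. The fourth bound therefore fails with probability at most
\[
\tau^2\,\E\,\tr B^4\le4\tau^4p^{4\delta}+32p^{8\delta}/(N\tau^2)\le Cp^{-\varepsilon/2}.
\]

Assume \eqref{four}, and put $J=I-Q=X^\top(XX^\top)^{-1}X$ and $Y=QZQ$. Then $\|(A-I)J\|\le2/\tau$. So the matrix
\[
F=A-J-QAQ=(A-I)J+J(A-I)Q
\]
has norm at most $4/\tau$. Since $\tr Z=0$ and $\|Y\|\le\|Z\|\le N$,
\[
\tr Y=-\langle J,Z\rangle=-\langle A,Z\rangle+\langle F,Z\rangle+\langle A,Y\rangle\le6N/\tau+\langle A,Y\rangle .
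\]
The matrix $A$ equals $B+X^\top X/N$ minus a nonnegative diagonal matrix. We also have $XY=0$, $Y\succeq0$ and $B\preceq(I+B^2)/2$. Hence
\[
\langle A,Y\rangle\le\langle B,Y\rangle\le\tfrac12\tr Y+\tfrac12(\tr B^4)^{1/2}\|Y\|\le\tfrac12\tr Y+N/(2\tau).
\]
The last two displays prove the lemma.
\end{proof}

Put $h=\tau/416$ and $\beta=c_0\delta/(8\cdot416^2)$.

\begin{lemma}\label{lem:mass}
Fix $\lambda>0$ and let $\hO$ minimize \eqref{obj} with $u\equiv\lambda$. With $P_0$-probability at least $1-Cp^{-\beta}$, where $C$ does not depend on $\lambda$,
\begin{equation}\label{mass}
z_{e_0}\le h\qquad\text{and}\qquad\|\hO_{e_0}\|\le p^{-2\beta}\max\{\|\hO_f\|:f\text{ off-diagonal},\ z_f>h\}.
\end{equation}
\end{lemma}
\begin{proof}
Assume the event of Lemma~\ref{lem:sdp}. Assume also that $S_{jj}\succeq I/2$ for all $j$, which fails with probability at most $2pe^{-cn}$. Let $D$ be the block diagonal part of $\hS$, and put
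\[
\Pi=\sum_{j\ne l}\|\hO_{jl}\|,\qquad G=-\sum_{j\ne l}\langle\hS_{jl},\hO_{jl}\rangle .
\]
We first show that $G\ge2h\Pi$. The inner product of \eqref{kkt} with $\hO$ gives $\tr(\hS\hO)+\lambda\Pi=N$. Therefore
\[
\lambda\Pi\le N,\qquad G=\tr(D\hO)-N+\lambda\Pi .
\]
Since $(\hO^{-1})_{jj}=\hS_{jj}$, we have $\hO_{jj}\succeq\hS_{jj}^{-1}$, and so $\tr(D\hO)\ge N$. Thus $G\ge\lambda\Pi$, which suffices when $\lambda\ge2h$.

Let $\lambda<2h=\tau/208$, and put $\Theta=(\Sigma^\circ)^{1/2}\hO(\Sigma^\circ)^{1/2}$. By \eqref{kkt} and $\Lambda\succeq I$, we have $\Theta^{-1}=S+\lambda Z$, where $Z$ has zero diagonal and entries in $[-1,1]$. Moreover $\lambda QZQ=Q\Theta^{-1}Q\succeq0$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:sdp},
\[
N^2/4\le(\tr Q)^2\le\tr(Q\Theta Q)\,\tr(Q\Theta^{-1}Q)\le\tr\Theta\cdot13\lambda N/\tau .
\]
It follows that $\tr(D\hO)\ge\tfrac12\tr\Theta\ge N\tau/(104\lambda)$. Hence $G\ge N\tau/(208\lambda)\ge2h\Pi$ in this case too.

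Let $m$ be the maximum in \eqref{mass}, and put $V=\sum_{j\ne l}z_{jl}\mathbf 1\{z_{jl}>h\}$. Then $2h\Pi\le G\le h\Pi+mV$, so $\Pi\le mV/h$. By \eqref{tail}, $P_0(z_e>h)\le2p^{-8\beta}$ for off-diagonal $e$, which gives the first claim. Since $\E z_e^2\le b^2M^2/n$, the Cauchy--Schwarz inequality gives $\E V\le hp^{2-4\beta}$. Hence $\Pi\le p^{2-3\beta}m$ outside a further event of probability $p^{-\beta}$.

Under $P_0$ the nodes are exchangeable, so $\E(\|\hO_{e_0}\|/\Pi)\le1/\{p(p-1)\}$, with $0/0=0$. By Markov's inequality, $\|\hO_{e_0}\|\le p^{\beta-2}\Pi$ except with probability $2p^{-\beta}$. Combining the two bounds proves the second claim.
\end{proof}

\begin{proof}[Proof of part 2]
Only the negative statement remains. Choose $c$ so small that $K|\mathcal L|\le p^{\beta/8}$ and $n\rho^2\le\beta L/8$. By Lemmas~\ref{lem:null} and~\ref{lem:mass}, the bounds \eqref{mass} hold for the initial fits in all subpopulations and for all $\lambda_0\in\mathcal L$, except with probability $Cp^{-\beta/4}$. By the second part of Lemma~\ref{lem:null}, with probability tending to $1$ there is also an off-diagonal $f$ with $z_f^{(1)}>h$.

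Work on these events and fix $\lambda_0\in\mathcal L$. Among the $(f,k)$ with $f$ off-diagonal and $z_f^{(k)}>h$, choose one that maximizes $\|\hO_{[0],f}^{(k)}\|$. By \eqref{mass}, we have $f\ne e_0$ and
\[
T_{e_0}^{[0]}\le Kp^{-2\beta}\|\hO_{[0],f}^{(k)}\|\le T_f^{[0]} .
\]
If the new levels are a nonincreasing function of the totals, then $u_f^{[1]}\le u_{e_0}^{[1]}$. Were $\hE_1=\{e_0\}$, Lemma~\ref{lem:screen} would give
\[
h<z_f^{(k)}\le u_f^{[1]}\le u_{e_0}^{[1]}<\max_{k'}z_{e_0}^{(k')}\le h ,
\]
which is impossible.
\end{proof}

\end{document}
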